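# Knockoffs with Imputed Predictors: The Minimax Per Family Error Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Chen, von Davier and Weng select variables from incomplete data by imputing the missing predictors and drawing Gaussian knockoffs from the completed rows. Their method controls the per family error rate (PFER) when the regression coefficients are known. We determine how much of this guarantee can survive when they are unknown. We study a Gaussian linear model with $p$ predictors of known covariance, bounded signal-to-noise ratio, and entries missing completely at random. Let $K$ be $p$ times the ratio of the expected numbers of incomplete and complete rows. Take the excess of the PFER over its nominal level, maximise it over coefficients and knockoff statistics, and minimise it over all imputation rules. For an explicit well-conditioned design, with $p$ and the sample large enough, at most half of the rows incomplete on average, and $K\ge p^{-2}$, this excess has order $\sqrt K+K/\log(2+K)$. Thus, when a fixed fraction of rows is incomplete, every imputation rule admits order $p/\log p$ false selections, however large the sample, with or without derandomisation. The upper bound holds for every covariance matrix. The lower bound uses a purpose-built statistic. We also give a nearly collinear example in which the procedure of Xie et al., with its own statistic, selects all $p$ null predictors with limiting probability close to one.

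## 1. Introduction

Large-scale educational assessments relate achievement to dozens of questionnaire variables, and most students leave some questions unanswered. In the PISA 2015 sample studied by Xie et al. (2022), fewer than 26% of the rows are complete. Discarding the other rows is unattractive, so a selection method for such data has to keep them and still limit false discoveries.

Xie et al. address this problem with knockoffs (Barber and Candès, 2015; Candès et al., 2018). They sample the missing predictors given the observed predictors and the response, and draw Gaussian knockoffs from the completed rows. They then apply the filter of Janson and Su (2016) or its derandomised version (Ren et al., 2023). The target is the PFER, the expected number of false selections.

Their exact guarantee assumes that the imputation uses the true regression coefficients, which would make selection unnecessary. In practice they use a three-step procedure that plugs in estimates. They support it with a robustness theorem: at nominal level $\nu$, the expected number of selected nulls whose observed Kullback–Leibler (KL) divergence is at most $\epsilon$ is at most $\nu e^\epsilon$. The theorem requires a fitted model independent of the data, and it says nothing about the remaining nulls.

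This leaves three questions. Can a better imputation method, such as the multiple imputation that Xie et al. suggest for future work, restore the guarantee? If not, what is the best attainable error rate? And does the three-step procedure itself become valid in large samples?

We answer these questions in the Gaussian linear submodel of their framework, with data missing completely at random.

1. For a well-conditioned design, we prove a finite-sample lower bound on the worst-case PFER of every imputation rule. The worst case is over coefficients and knockoff statistics.
2. We show that a simple plug-in rule attains this bound up to constants. The proof rests on an entropy inequality for the PFER that allows the model to be fitted on the analysed data.
3. For a nearly collinear design, we show that the three-step procedure can select every null predictor, even with infinitely many observations.

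The closest lower bounds are the converse results of Barber et al. (2020). They show that KL-based robustness bounds are fairly sharp for a given approximate knockoff sampler. Our bound applies to all imputation rules at once and is expressed in the sample sizes. Koyuncu et al. (2022) show that imputing a non-null predictor without the response can make a correlated null predictor appear non-null. Our design replicates their pair of predictors, but our rules may use the response in any way. Wang et al. (2023) combine chained-equation imputation with Gaussian knockoffs and appeal to Barber et al. (2020) for approximate validity. For complete data, Huang and Janson (2020) remove unknown predictor parameters by conditioning, Fan et al. (2023) prove robustness for particular statistics, and Niu et al. (2022) study in-sample fitting in conditional randomisation tests. We know of no earlier minimax result for knockoffs after imputation.

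Section 2 describes the model, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendix.

## 2. Model Framework

### 2.1 Structural Model

We consider independent observations
$$Z_i\sim N(0,\Sigma),\qquad Y_i\mid Z_i\sim N(\beta^\top Z_i,1),\qquad \|\beta\|_\Sigma^2:=\beta^\top\Sigma\beta\le1 .$$
Here $\Sigma$ is a nonsingular $p\times p$ correlation matrix, and we write $\Omega=\Sigma^{-1}$. The non-null set is $\mathcal S^*=\{j:\beta_j\neq0\}$. This is the model of Xie et al. with continuous predictors and a directly observed response. Except in Section 3.4, only $\beta$ is unknown.

### 2.2 Data Missingness

In rows $i=1,\dots,N$ we observe $Y_i$, a pattern $\mathcal A_i\subseteq\{1,\dots,p\}$, and $Z_i^{\rm obs}=(Z_{ij})_{j\in\mathcal A_i}$. The patterns are i.i.d. and independent of the predictors and responses. Let $\mathcal M$ be the set of incomplete rows, and let $q$ be the probability that a row is incomplete.

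We also allow a pilot sample of $n\ge0$ complete rows, indexed by $N+1,\dots,N+n$, for which no knockoffs are drawn. All the observed data, including the patterns and the pilot sample, are denoted by $\mathcal D$. Our rates involve
$$K=\frac{p\,qN}{n+(1-q)N},\qquad \phi(K)=\sqrt K+\frac{K}{\log(2+K)} .$$

The lower bound uses the following design, in which one questionnaire block is sometimes omitted.

**Definition 1 (Paired design).** Let $\rho\in(0,1)$, $0<q\le1/2$ and $d=\lfloor p/4\rfloor$. The first $4d$ predictors are named $U_j,X_j,V_j,R_j$, $j=1,\dots,d$. All predictors are independent, except that $U_j$ and $X_j$ have correlation $\rho$. With probability $q$ a row lacks $X_1,\dots,X_d$, and otherwise it is complete.

In this design the eigenvalues of $\Sigma$ lie in $[1-\rho,1+\rho]$, and $K\le p$.

## 3. Limits of Variable Selection via Knockoffs

### 3.1 Problem Setup

**Definition 2 (Imputation rule).** An imputation rule is any measurable, possibly randomised, map from $\mathcal D$ to vectors $\hat Z_1,\dots,\hat Z_N\in\mathbb R^p$ with $\hat Z_{ij}=Z_{ij}$ for $j\in\mathcal A_i$.

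The rule may use all rows and responses together. Plug-in sampling with any estimator, Bayesian imputation and chained equations are all included.

**Algorithm 1 (Knockoffs after imputation).**

- **Input:** $\mathcal D$, an imputation rule, and a fixed $S=\operatorname{diag}(s_1,\dots,s_p)$ with $0\prec S\prec2\Sigma$.
- **Step 1:** Apply the rule to obtain $\hat Z_1,\dots,\hat Z_N$.
- **Step 2:** Set $\tilde Z_i=(I-S\Omega)\hat Z_i+\xi_i$, with fresh independent $\xi_i\sim N(0,2S-S\Omega S)$.
- **Output:** $\mathcal E=(\mathcal D,\{\tilde Z_{ij}:j\in\mathcal A_i,\ i\le N\})$.

Xie et al. use the minimum variance-based reconstructability (MVR) choice of $S$ (Spector and Janson, 2022), which minimises $\operatorname{tr}S^{-1}+\operatorname{tr}(2\Sigma-S)^{-1}$.

Let $\tau_j$ exchange $Z_{ij}$ and $\tilde Z_{ij}$ in all rows $i\le N$ with $j\in\mathcal A_i$. A *knockoff statistic* is a function $T=T(\mathcal E)\in\mathbb R^p$ with the flip-sign property: $\tau_j$ changes the sign of $T_j$ and leaves the other coordinates unchanged. It may depend on the patterns and the pilot sample.

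At integer level $\nu\ge1$, the baseline filter selects
$$\hat{\mathcal S}=\big\{j:\ T_j>0,\ \ |\{k:T_k\le-T_j\}|<\nu\big\},$$
and $\mathrm{PFER}=\mathbb E|\hat{\mathcal S}\setminus\mathcal S^*|$. The filter of Xie et al. differs only in selecting everything when its threshold equation has no solution, so our lower bounds apply to it too. The derandomised filter repeats Algorithm 1 and the baseline filter $M$ times, and keeps the variables chosen in at least a fraction $\eta\in(0,1)$ of the runs.

### 3.2 A Lower Bound for Every Imputation Rule

**Theorem 1.** *Fix $\rho$ and $\nu$. There are constants $c,C>0$, depending only on $\rho$ and $\nu$, with the following property. Consider the paired design with the MVR matrix, and suppose that*
$$p\ge C,\qquad N\ge Cp\log p,\qquad qN\ge Cp,\qquad K\ge p^{-2}. \tag{1}$$
*Then the following hold for every imputation rule.*

*(a) There are $\beta$ with $\|\beta\|_\Sigma\le1$ and a knockoff statistic for which the baseline filter has $\mathrm{PFER}\ge\nu+c\,\phi(K)$.*

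*(b) If $K\ge C$, there are $\beta$ with $\|\beta\|_\Sigma\le1$, a knockoff statistic, and a set $\mathcal N$ of at least $cK/\log K$ null predictors such that*
$$\mathbb P\big(T_j>0\text{ for all }j\in\mathcal N,\ \ T_j=0\text{ for all }j\notin\mathcal N\big)\ge1-3K^{-2}.$$

In case (b), Markov's inequality bounds the fraction of runs in which the displayed event fails. The derandomised filter therefore outputs exactly $\mathcal N$ with probability at least $1-3K^{-2}/\min(\eta,1-\eta)$, for every $M$. Likewise, the knockoff+ filter at any level $\alpha\ge1/|\mathcal N|$ has false discovery rate at least $1-3K^{-2}$.

The reason for the failure is as follows. When a non-null $X_j$ is missing, its null partner $U_j$ serves as a proxy. Replacing $U_j$ by its knockoff therefore perturbs the estimated coefficients of all of $V_1,\dots,V_d$. An imputation rule cannot know the direction of the estimation error, so the perturbation tends to move the estimate away from the truth. Summed over $d$ coordinates, this tendency reveals which column is the original. The proof applies even if the rule is told which predictors are null.

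The device of drawing the parameter from a prior, and then comparing it with an output that saw only the data, comes from fingerprinting and tracing arguments in data privacy (Bun et al., 2014; Dwork et al., 2015).

### 3.3 Robustness and a Matching Upper Bound

Let $\mathrm{KL}_j$ be the KL divergence of the law of $\mathcal E$ relative to the law of $\tau_j\mathcal E$. The next inequality assumes nothing about how the knockoffs were produced. Its proof combines the leave-one-out idea of Barber et al. (2020) with the log-sum inequality.

**Proposition 1.** *Suppose that $\sum_{j\notin\mathcal S^*}\mathrm{KL}_j\le\kappa$. For every knockoff statistic, the baseline filter satisfies $\mathrm{PFER}\le\nu$ or*
$$(\mathrm{PFER}-\nu)\log(\mathrm{PFER}/\nu)\le\kappa .$$
*In particular, $\mathrm{PFER}\le\nu+2\nu\,\phi(\kappa)$.*

Let $\mathcal C$ be the set of all complete rows, including the pilot sample. Let $\hat\beta$ be the projection of $|\mathcal C|^{-1}\Omega\sum_{i\in\mathcal C}Y_iZ_i$ onto the unit ball in the norm $\|\cdot\|_\Sigma$, with $\hat\beta=0$ if $\mathcal C$ is empty. The *plug-in rule* draws the missing entries, independently across rows, from their conditional law given $(Z_i^{\rm obs},Y_i)$ under $\hat\beta$.

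**Theorem 2.** *There is a universal constant $C$ such that, for every $\Sigma$, every $0\prec S\prec2\Sigma$, every pattern distribution with $K<\infty$, and every $\|\beta\|_\Sigma\le1$, the plug-in rule satisfies $\sum_{j\notin\mathcal S^*}\mathrm{KL}_j\le CK$. Consequently, the baseline filter has $\mathrm{PFER}\le\nu+C\nu\,\phi(K)$ for every knockoff statistic.*

By Markov's inequality, the derandomised filter satisfies the same bound divided by $\eta$. Theorems 1 and 2 together give the minimax rate.

**Corollary 1.** *Under the conditions of Theorem 1, with implied constants depending only on $\rho$ and $\nu$,*
$$\inf_{\text{imputation rules}}\ \sup_{\|\beta\|_\Sigma\le1}\ \sup_T\ (\mathrm{PFER}-\nu)\ \asymp\ \sqrt K+\frac K{\log(2+K)} .$$

With no pilot sample and fixed $q$, the minimax PFER has order $p/\log p$ for all $N$ satisfying (1). Within the range (1), it approaches $\nu$ exactly when $K\to0$. Without a pilot sample this requires $q=o(1/p)$. For fixed $q$ it requires $n/(Np)\to\infty$.

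### 3.4 The Three-step Procedure

Theorem 1 concerns guarantees that hold for all knockoff statistics. We now examine the statistic of Xie et al. In our submodel, their three-step procedure (their Section 4.4) is as follows.

1. Estimate the mean and covariance of $Z$. We allow any consistent estimator.
2. Estimate the intercept $\beta_0$, the slopes $\beta$ and the residual variance $\sigma^2$ by maximising the observed-data likelihood.
3. Impute and draw MVR knockoffs under the fitted model. Add $\gamma^\top\tilde Z_i$ to the regression and maximise the observed-data likelihood over $(\beta,\gamma)$, with the other parameters held fixed. If $(\tilde\beta,\tilde\gamma)$ is the maximiser, $T_j$ has the sign of $|\tilde\beta_j|-|\tilde\gamma_j|$.

We take both maximisations to be unpenalised and over fixed compact sets that contain the true values in their interiors.

**Theorem 3.** *Fix $p\ge3$, $\nu$, $M$ and $\eta$. Let $\beta=0$, let all pairwise correlations equal $-(1-\delta)/(p-1)$ with $\delta\in(0,1)$, and let each row lack one uniformly chosen predictor. Then the three-step procedure, with either the baseline or the derandomised filter, satisfies*
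$$\lim_{\delta\to0}\ \liminf_{N\to\infty}\ \mathbb P\big(\hat{\mathcal S}=\{1,\dots,p\}\big)=1 .$$

Here the model is correct and only a fraction $1/p$ of the entries is missing. Hence no bound smaller than the trivial bound $p$ holds for the limiting PFER of this procedure over all designs.

## 4. Discussions

With complete data, model-X knockoffs let the analyst use any statistic without knowing the regression. In the paired design, Corollary 1 shows that imputation preserves this freedom only when complete rows outnumber incomplete ones by a factor much larger than $p$. In that design, no imputation rule improves on plug-in sampling by more than a constant factor.

The results have several limitations. The statistic in Theorem 1 is tuned to the coefficient vector at which it fails, and it uses the missingness patterns. The theorem therefore does not show that a particular statistic in common use fails. Theorem 3 does concern such a statistic, but its design is nearly collinear. Neither result contradicts the simulations of Xie et al. or shows that their PISA selections are wrong.

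The lower bound also uses order $p$ non-null predictors, and we have not determined the rate for sparse models. The upper bound is not proved for discrete predictors or item response measurement models. Finally, our bounds concern Algorithm 1. They leave room for other knockoff constructions, and for guarantees tailored to one statistic.

# Appendix

## A. Proof of Theorems

### Proof of Theorem 1

The MVR objective separates over the diagonal blocks of $\Sigma$. Hence $\min_js_j$ is a positive constant depending only on $\rho$. Also $I-S\Omega$ and $2S-S\Omega S$ are block diagonal, and the noise added to each $\tilde U_{ij}$ has the same variance $w=w(\rho)\in(0,1]$. We take $C$ large enough that $d\ge16$ and $p\le5d$.

**Step 1: a prior.** Fix $L\in\{1,\dots,d\}$ and put $b=1/(2\sqrt L)$. Let $\beta$ have coefficient $b$ on each of $X_1,\dots,X_L$, coefficient vector $h\in\mathbb R^d$ on $V=(V_1,\dots,V_d)^\top$, and zeros elsewhere. Draw
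$$h\sim N(h_0,I/N),\qquad h_0=\mathbf 1/(2\sqrt d).$$
Let $\mathcal H=[1/(4\sqrt d),\,3/(4\sqrt d)]^d$. For $h\in\mathcal H$ we have $\|\beta\|_\Sigma^2\le1/4+9/16<1$, and the non-null set is $\mathcal S^\circ=\{X_1,\dots,X_L,V_1,\dots,V_d\}$. Unless stated otherwise, probabilities below include the draw of $h$.

Write $\mathbf V_i$ for the value of $V$ in row $i$. Given $h$ and the observed predictors, $Y_i\sim N(\mu_i+h^\top\mathbf V_i,v_i)$, where
$$(\mu_i,v_i)=\begin{cases}\big(\rho b\sum_{j\le L}U_{ij},\ v\big),&i\in\mathcal M,\\[2pt] \big(b\sum_{j\le L}X_{ij},\ 1\big),&i\notin\mathcal M,\end{cases}\qquad v=1+\frac{1-\rho^2}4\le\frac54 .$$
The posterior law of $h$ given $\mathcal D$ is therefore $N(m,H^{-1})$, with
$$H=NI+\sum_{i=1}^{N+n}\frac{\mathbf V_i\mathbf V_i^\top}{v_i},\qquad m=H^{-1}\Big\{Nh_0+\sum_{i=1}^{N+n}\frac{\mathbf V_i(Y_i-\mu_i)}{v_i}\Big\}.$$
The imputations and the knockoff noise are conditionally independent of $h$ given $\mathcal D$. Thus
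$$u:=H^{1/2}(m-h)\sim N(0,I_d)\quad\text{is independent of }(\mathcal D,\hat Z,\xi). \tag{2}$$

**Step 2: the statistic.** For $J\subseteq\{1,\dots,L\}$, let $m_J$ be the value of $m$ after swapping $U_j$ with its knockoff for each $j\in J$. Put
$$F(J)=\|H^{1/2}(m_J-h)\|^2 .$$
This function uses the non-null columns, so we must make it invariant under their swaps. For $k\in\mathcal S^\circ$ define
$$o_k=\sum_{i\le N,\ i\notin\mathcal M}Y_i(Z_{ik}-\tilde Z_{ik}),$$
and form $\mathcal E'$ by swapping every $k\in\mathcal S^\circ$ with $o_k<0$.

Suppose that all $o_k\ne0$ and that $F$, computed from $\mathcal E'$, has a unique minimiser $\hat J$. Then, for $j\le L$, set $T_{U_j}=-(d+1)$ if $j\in\hat J$ and $T_{U_j}=d+1$ otherwise. In all other cases set these coordinates to zero. Set the remaining coordinates of $T$ to zero.

For each fixed $h$ this is a knockoff statistic. When all $o_k\neq0$, a swap in $\mathcal S^\circ$ leaves $\mathcal E'$ unchanged. A swap of $U_j$, $j\le L$, replaces $F(J)$ by $F(J\triangle\{j\})$. No other swap affects $F$.

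Let $\mathcal G$ be the event that
$$\sum_{i\in\mathcal M}\mathbf V_i\mathbf V_i^\top\succeq\frac{qN}8I\qquad\text{and}\qquad H\preceq10(N+n)I .$$
We use two lemmas, which are proved in Appendix C.

**Lemma 1.** *Under (1), with $C$ large enough and for every $L\le d$,*
$$\mathbb P(h\notin\mathcal H)+\mathbb P(\mathcal G^c)+\mathbb P\big(h\in\mathcal H,\ \min\nolimits_ko_k\le0\big)\le p^{-3}.$$

**Lemma 2.** *Let $d\ge16$ and $u\sim N(0,I_d)$. Let $\Delta$ be an independent Gaussian vector with arbitrary mean and covariance at least $\lambda I_d$, where $0<\lambda\le1$. For a universal $c_0\in(0,1/2)$,*
$$\mathbb P(\|u+\Delta\|\le\|u\|)\le\min\Big\{e^{-\lambda d/16},\ \tfrac12-c_0\min(1,\sqrt{\lambda d})\Big\}.$$

When all $o_k>0$ we have $\mathcal E'=\mathcal E$. From now on $F$ is computed from $\mathcal E$, and Lemma 1 accounts for the exceptional event.

**Step 3: the effect of a swap.** We have $F(\emptyset)=\|u\|^2$ and $F(J)=\|u+\Delta_J\|^2$, where
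$$\Delta_J=\frac{\rho b}{v}H^{-1/2}\sum_{i\in\mathcal M}\mathbf V_i\sum_{j\in J}(U_{ij}-\tilde U_{ij}).$$
Let $\mathcal F$ be generated by $\mathcal D$, $\hat Z$ and the knockoff noise of $R_1,\dots,R_d$. Given $\mathcal F$, the $\tilde U_{ij}$ are independent normal variables with variance $w$. The imputation rule controls only their means. Hence $\Delta_J$ is conditionally Gaussian, and on $\mathcal G\in\mathcal F$,
$$\operatorname{Cov}(\Delta_J\mid\mathcal F)\succeq\frac{|J|\rho^2b^2w}{v^2}\cdot\frac{qN}{80(N+n)}\,I\succeq\frac{aK|J|}{Ld}\,I,\qquad a=\frac{\rho^2w}{5000}. \tag{3}$$
The last step uses $K\le2pqN/(N+n)$ and $p\le5d$. Since $K\le p$, we also have $aK\le d$. By (2) and (3), Lemma 2 applies conditionally on $\mathcal F$, on the event $\mathcal G$, to every nonempty $J$.

**Step 4: proof of (b).** Take $L=\lfloor aK/(48\log K)\rfloor$. For large $K$ this lies in $\{1,\dots,d\}$ and is at least $cK/\log K$. On $\mathcal G$, the usual union bound for maximum likelihood decoding gives
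$$\mathbb P\big(F(J)\le F(\emptyset)\text{ for some }J\ne\emptyset\mid\mathcal F\big)\le\sum_{J\ne\emptyset}e^{-aK|J|/(16L)}\le(1+K^{-3})^L-1\le2K^{-2}.$$
By Lemma 1 and $K\le p$, with probability at least $1-3K^{-2}$ we have $h\in\mathcal H$ and $T_{U_j}>0$ for all $j\le L$. Some fixed $h\in\mathcal H$ attains at least this probability. This proves (b) with $\mathcal N=\{U_1,\dots,U_L\}$.

**Step 5: proof of (a).** If $K$ exceeds a large enough $K_0(\rho,\nu)$, then (b) implies (a). For $K\le K_0$ we have $\phi(K)\le C\min(1,\sqrt K)$. It therefore suffices to obtain an excess of $\epsilon:=c_0\min(1,\sqrt{aK})$.

Take $L=1$, and modify the statistic by setting
$$T_{R_l}=(d+1-l)\operatorname{sign}(R_{1l}-\tilde R_{1l}),\qquad l=1,\dots,d .$$
The flip-sign property is preserved. These $d$ signs do not involve the imputations, and they are independent, fair and $\mathcal F$-measurable.

Let $G_r$ count the positive signs before the $r$th negative sign, or all positive signs if there are fewer than $r$ negative ones. Put $G_0=0$. In an infinite sequence of signs this count would have mean $r$. Truncation loses signs only when fewer than $r$ of the first $d$ are negative, and the conditional mean loss is then at most $r$. Hence, for $r\le\nu$ and large $p$,
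$$\mathbb EG_r\ge r-\nu\,\mathbb P\{\mathrm{Bin}(d,1/2)<\nu\}\ge r-p^{-2}.$$

Suppose that all $o_k>0$. If $F(\{1\})>F(\emptyset)$, the filter makes $1+G_\nu$ false selections. Otherwise it makes at least $G_{\nu-1}$. On $\mathcal G$, Lemma 2 gives the first case conditional probability at least $1/2+\epsilon$. Both counts are at most $p$, so Lemma 1 yields
$$\mathbb E\big[|\hat{\mathcal S}\setminus\mathcal S^*|\,\mathbb I(h\in\mathcal H)\big]\ge(\tfrac12+\epsilon)(1+\mathbb EG_\nu)+(\tfrac12-\epsilon)\mathbb EG_{\nu-1}-p^{-2}\ge\nu+2\epsilon-2p^{-2}.$$
Since $K\ge p^{-2}$, we have $\epsilon\ge c_0\sqrt a/p\ge2p^{-2}$ for large $p$. Some fixed $h\in\mathcal H$ therefore has $\mathrm{PFER}\ge\nu+\epsilon$. ∎

### Proof of Theorem 2

For a pattern $A$ and a vector $b$, let $Q_{A,b}$ be the law of $(\hat Z_i,\tilde Z_i,Y_i)$ when the row is generated under $\beta$ and imputed under $b$. Let $\tau_j$ act on such triples by exchanging $\hat Z_{ij}$ and $\tilde Z_{ij}$, whether or not $j\in A$.

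Under $Q_{A,\beta}$, the triple has the same law as a complete row with its knockoff. The predictors and knockoffs then have covariance $\left(\begin{smallmatrix}\Sigma&\Sigma-S\\ \Sigma-S&\Sigma\end{smallmatrix}\right)$, so $Q_{A,\beta}$ is invariant under $\tau_j$ for every null $j$. The following lemma is proved in Appendix C.

**Lemma 3.** *If $\beta$, $b$ and all $b^{(j)}$ have $\|\cdot\|_\Sigma$-norm at most one, then for a universal $C$,*
$$\sum_{j\notin\mathcal S^*}\mathrm{KL}\big(Q_{A,b}\,\|\,\tau_jQ_{A,b^{(j)}}\big)\le C\Big\{\|b-\beta\|_\Sigma^2+\sum_{j\notin\mathcal S^*}\|b-b^{(j)}\|_\Sigma^2\Big\}.$$

Enlarge $\mathcal E$ to include all coordinates of $\hat Z_i$ and $\tilde Z_i$. By data processing, this can only increase $\mathrm{KL}_j$.

Condition on the patterns. The joint law of the pilot sample and of the complete rows with their knockoffs is invariant under each null swap. Given these rows, the incomplete rows are independent with laws $Q_{\mathcal A_i,\hat\beta}$. Let $\hat\beta^{(j)}$ be the estimator recomputed after applying $\tau_j$. The chain rule gives
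$$\mathrm{KL}_j\le\mathbb E\sum_{i\in\mathcal M}\mathrm{KL}\big(Q_{\mathcal A_i,\hat\beta}\,\|\,\tau_jQ_{\mathcal A_i,\hat\beta^{(j)}}\big),\qquad j\notin\mathcal S^*. \tag{4}$$

Suppose that $|\mathcal C|\ge1$. Projection is nonexpansive and $\mathbb EY^2\le2$. Given the patterns, therefore,
$$\mathbb E\|\hat\beta-\beta\|_\Sigma^2\le\frac{\mathbb E[Y^2Z^\top\Omega Z]}{|\mathcal C|}\le\frac{6p}{|\mathcal C|}.$$
In a complete row, $Z_j-\tilde Z_j$ has variance $2s_j$ and covariance $s_j\beta_j$ with $Y$. For null $j$ it is thus independent of $Y$. Moreover $s_j\Omega_{jj}\le2$, because $2S-S\Omega S\succ0$. Hence
$$\mathbb E\|\hat\beta-\hat\beta^{(j)}\|_\Sigma^2\le\frac{4s_j\Omega_{jj}}{|\mathcal C|}\le\frac8{|\mathcal C|}.$$
The expression in braces in Lemma 3 therefore has conditional mean at most $28p/(1+|\mathcal C|)$. This bound also holds when $\mathcal C$ is empty. Finally,
$$\mathbb E\frac{|\mathcal M|}{1+|\mathcal C|}=qN\,\mathbb E\frac1{1+n+\mathrm{Bin}(N-1,1-q)}\le qN\min\Big\{\frac1{1+n},\frac1{(1-q)N}\Big\}\le\frac{2K}p .$$
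Summing (4) gives $\sum_{j\notin\mathcal S^*}\mathrm{KL}_j\le CK$. The PFER bound follows from Proposition 1, after enlarging $C$, because $\phi(CK)\le C\phi(K)$ for $C\ge1$. ∎

### Proof of Theorem 3

Here $\Sigma$ has eigenvalue $\delta$ in the direction $\mathbf 1$, and its other eigenvalues equal $(p-\delta)/(p-1)$. For a matrix $B$, let $B^{[A]}$ be $(B_{AA})^{-1}$ padded with zeros, and put $W_B=\mathbb E B^{[\mathcal A]}$. Steps 1–3 hold $\delta$ fixed and let $N\to\infty$.

**Step 1: the fitted slopes.** Each averaged log-likelihood is a linear combination of within-pattern sample moments of order at most two, with coefficients that are smooth in the parameters. Once these moments converge, the criterion and its derivatives converge uniformly on compact sets.

At the truth, the score for $\beta$ is $Y\Sigma\Sigma^{[\mathcal A]}Z$, with nonsingular covariance $\Sigma W_\Sigma\Sigma$. It is uncorrelated with the scores for $\beta_0$ and $\sigma^2$. The truth uniquely maximises the limiting criterion, because the modelled conditional mean of $Y$ has mean square $\beta_0^2+\beta^\top\Sigma W_\Sigma\Sigma\beta$. Thus the vector $\hat\vartheta$ of all fitted parameters is consistent.

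At $(\beta_0,\beta,\sigma^2)=(0,0,1)$, the first-step estimates enter the normalised score only as consistent coefficients of the $O_P(1)$ sums $N^{-1/2}\sum_{i:\mathcal A_i=A}Y_i(1,Z_i^{\rm obs})$. Taylor expansion gives
$$\sqrt N\hat\beta\ \Rightarrow\ N(0,\ \Omega W_\Sigma^{-1}\Omega). \tag{5}$$

**Step 2: the augmented fit.** Put $\bar Z=(Z+\tilde Z)/2$, $D=(Z-\tilde Z)/2$ and $B=\Sigma-S/2$. Under the true model, $\bar Z\sim N(0,B)$ and $D\sim N(0,S/2)$ are independent. Their regression coefficients are $\beta+\gamma$ and $\beta-\gamma$. For these coefficients, the score and information at the truth are
$$\psi=Y\big(BB^{[\mathcal A]}\bar Z,\ D^{\rm obs}\big),\qquad \mathcal I=\operatorname{diag}\Big(BW_BB,\ \frac{p-1}{2p}S\Big),$$
where $D^{\rm obs}$ is padded with zeros.

The MVR matrix is continuous in $\Sigma$, since its objective is strictly convex and diverges at the boundary. The generated knockoffs are therefore affine in $(Z_i^{\rm obs},Y_i)$ and independent standard normal noise, with coefficients continuous in $\hat\vartheta$. Their sample moments converge to those under the true model. As $\mathcal I\succ0$, the argument of Step 1 shows that $(\tilde\beta,\tilde\gamma)\to0$ in probability.

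**Step 3: the augmented score is centred given the data.** Let $\psi_i$ be the augmented score of row $i$ at $\hat\vartheta$ and $\gamma=0$. Put $r_i=(Y_i-\hat\beta_0-\hat\beta^\top Z_i)/\hat\sigma^2$. By Fisher's identity,
$$\psi_i=\mathbb E_{\hat\vartheta}\big[r_i(\bar Z_i,D_i)\mid Z_i^{\rm obs},\tilde Z_i^{\rm obs},Y_i\big].$$
The knockoffs were drawn from their conditional law under $\hat\vartheta$. Hence
$$\mathbb E[\psi_i\mid\mathcal D]=\mathbb E_{\hat\vartheta}\big[r_i(\bar Z_i,D_i)\mid Z_i^{\rm obs},Y_i\big].$$
Now $\mathbb E_{\hat\vartheta}[\tilde Z_i\mid Z_i,Y_i]$ is the same affine function of $Z_i$ in every row. So the last display is a common matrix times $\mathbb E_{\hat\vartheta}[r_i(1,Z_i)\mid Z_i^{\rm obs},Y_i]$, which is the score for $(\beta_0,\beta)$ in the second step of the procedure. These scores sum to zero at an interior maximiser. With probability tending to one, therefore, $\sum_i\mathbb E[\psi_i\mid\mathcal D]=0$.

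Given $\mathcal D$, the $\psi_i$ are independent. Their conditional covariances are polynomials in the observed row, with coefficients continuous in $\hat\vartheta$. The average covariance thus converges to $\Lambda=\mathbb E\operatorname{Cov}(\psi\mid Z^{\rm obs},Y,\mathcal A)$. Since $\operatorname{Cov}(\bar Z,Z)=B$, the first block of $\psi$ has conditional mean $YB\Sigma^{[\mathcal A]}Z$. It follows that
$$\Lambda_{11}=B(W_B-W_\Sigma)B,\qquad\Lambda_{22}\preceq\mathcal I_{22}.$$
Taylor expansion gives
$$e_N:=\sqrt N\big(\tilde\beta+\tilde\gamma-\hat\beta,\ \tilde\beta-\tilde\gamma-\hat\beta\big)=\mathcal I^{-1}N^{-1/2}\sum_i\psi_i+o_P(1).$$
By the conditional Chebyshev inequality, for $t>0$,
$$\limsup_{N\to\infty}\mathbb P(\|e_N\|>t)\le\frac4{t^2}\Big[\operatorname{tr}\big\{B^{-1}W_B^{-1}(W_B-W_\Sigma)W_B^{-1}B^{-1}\big\}+3\operatorname{tr}S^{-1}\Big]. \tag{6}$$

**Step 4: letting $\delta\to0$.** Constants in this step may depend on $p$. Comparing the MVR objective with its value at $\delta I$ gives $\operatorname{tr}S^{-1}+\operatorname{tr}(2B)^{-1}\le2p/\delta$. Also
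$$\operatorname{tr}S=\mathbf 1^\top S\mathbf 1\le2\,\mathbf 1^\top\Sigma\mathbf 1=2p\delta .$$
Thus both $B$ and $\Sigma$ equal $\Sigma_0+O(\delta)$, where $\Sigma_0$ is the value of $\Sigma$ at $\delta=0$. Every principal submatrix of $\Sigma_0$ of order $p-1$ is positive definite. So both $W_B$ and $W_\Sigma$ equal $W_{\Sigma_0}+O(\delta)$, with $W_{\Sigma_0}\succ0$.

The bracket in (6) is therefore $O(\delta^{-1})$. In contrast, each limiting variance in (5) is at least a constant times $(\Omega^2)_{jj}\ge1/(p\delta^2)$.

Take $t=\delta^{-3/4}$. With probability tending to one in the iterated limit, $\min_j\sqrt N|\hat\beta_j|>t$ and $\|e_N\|\le t$ in all $M$ runs. On this event, $\tilde\beta_j+\tilde\gamma_j$ and $\tilde\beta_j-\tilde\gamma_j$ both have the sign of $\hat\beta_j$. Then $|\tilde\beta_j|>|\tilde\gamma_j|$ for every $j$ in every run, and both filters select all predictors. ∎

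## B. Proof of Proposition 1

For null $j$, let $E_j$ be the event that fewer than $\nu$ indices $k\ne j$ satisfy $T_k\le-|T_j|$. Put
$$a_j=\mathbb P(E_j,\ T_j>0),\qquad b_j=\mathbb P(E_j,\ T_j<0).$$
Then $A:=\sum_ja_j$ is the PFER. Also $B:=\sum_jb_j\le\nu$. To see this, among the indices for which $E_j\cap\{T_j<0\}$ occurs, take one with the smallest $|T_j|$. Its event $E_j$ allows at most $\nu-1$ others.

The swap $\tau_j$ exchanges the two events defining $a_j$ and $b_j$. Data processing gives $\mathrm{KL}_j\ge a_j\log(a_j/b_j)+b_j\log(b_j/a_j)$. The log-sum inequality then gives
$$\kappa\ge(A-B)\log(A/B).$$
If $A>\nu$, the right side is at least $(A-\nu)\log(A/\nu)$. This proves the first assertion.

For the second, let $x=A-\nu>0$, so that $x\log(1+x/\nu)\le\kappa$. If $x\le\nu$, then $\log(1+x/\nu)\ge x/(2\nu)$, so $x\le\sqrt{2\nu\kappa}$. If $x>\nu\max(1,\sqrt\kappa)$, then $1+x/\nu\ge\sqrt{2+\kappa}$, so $x\le2\kappa/\log(2+\kappa)$. In the remaining case $x\le\nu\sqrt\kappa$. Each bound is at most $2\nu\phi(\kappa)$. ∎

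## C. Proof of Lemmas

### Proof of Lemma 1

A Gaussian tail bound gives $\mathbb P(h\notin\mathcal H)\le2d\,e^{-N/(32d)}$. Chernoff's bound gives $|\mathcal M|\ge qN/2$ except with probability $e^{-qN/8}$.

For $k\ge d$, the singular values of a $k\times d$ standard Gaussian matrix lie within $\sqrt k\pm(\sqrt d+t)$ except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Apply this to the incomplete rows with $k=|\mathcal M|\ge16d$ and $t=\sqrt k/4$. Apply it again to all rows with $k=N+n$ and $t=\sqrt k$. We obtain
$$\mathbb P(\mathcal G^c)\le e^{-qN/8}+2e^{-qN/64}+2e^{-N/2}.$$

Now fix $h\in\mathcal H$ and $k\in\mathcal S^\circ$. Knockoffs of complete rows do not involve the imputations. So the variables $Y_i(Z_{ik}-\tilde Z_{ik})\mathbb I(i\notin\mathcal M)$, $i\le N$, are i.i.d. Their mean is $(1-q)s_k\beta_k\ge c/\sqrt d$. Their sub-exponential norm is bounded, since the two Gaussian factors have variances at most 2 and 4. Bernstein's inequality gives $\mathbb P(o_k\le0\mid h)\le2e^{-c'N/d}$.

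A union bound over at most $2d$ indices, together with (1), completes the proof. ∎

### Proof of Lemma 2

Given $\Delta\neq0$, the event is $2u^\top\Delta\le-\|\Delta\|^2$, which has probability $1-\Phi(\|\Delta\|/2)$. This is a decreasing function of $\|\Delta\|$.

Write $\Delta=\sqrt\lambda\,g+\Delta'$ with $g\sim N(0,I_d)$ independent of $\Delta'$. Shifting a centred Gaussian vector cannot increase the probability of a centred ball (Anderson, 1955). So $\|\Delta\|$ is stochastically at least $\sqrt\lambda\|g\|$, and it suffices to treat $\Delta=\sqrt\lambda\,g$.

The first bound follows from
$$\mathbb E\{1-\Phi(\sqrt\lambda\|g\|/2)\}\le\mathbb Ee^{-\lambda\|g\|^2/8}=(1+\lambda/4)^{-d/2}\le e^{-\lambda d/16}.$$
For the second, Chebyshev's inequality gives $\mathbb P(\|g\|^2\ge d/2)\ge1-8/d\ge1/2$. The probability in question is therefore at most $\frac12-\frac12\{\Phi(\sqrt{\lambda d/8})-\frac12\}$, which gives the claim. ∎

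### Proof of Lemma 3

Describe a triple $(z,\tilde z,y)$ by the coordinates
$$x=\Sigma^{-1/2}z,\qquad e=y-\beta^\top z,\qquad\zeta=(2S-S\Omega S)^{-1/2}\{\tilde z-(I-S\Omega)z\}.$$
In these coordinates $Q_{A,\beta}$ is standard normal. Put $\alpha=\Sigma^{1/2}\beta$ and $t=\Sigma^{1/2}b$. Let $P$ be the orthogonal projection with $\mathbb E[x\mid z_A]=Px$ under $Q_{A,\beta}$, and put $v_t=1+\|(I-P)t\|^2$.

Writing $p_b$ for model densities under $b$, Bayes' rule gives
$$\frac{dQ_{A,b}}{dQ_{A,\beta}}=\frac{p_b(y\mid z)\,p_\beta(y\mid z_A)}{p_\beta(y\mid z)\,p_b(y\mid z_A)} .$$
Hence $Q_{A,b}$ is a centred Gaussian law with precision matrix
$$\Theta_t=I+f_tf_t^\top-f_\alpha f_\alpha^\top-g_tg_t^\top+g_\alpha g_\alpha^\top,$$
where $f_t=(\alpha-t,\,1,\,0)$ and $g_t=(\alpha-Pt,\,1,\,0)/\sqrt{v_t}$. On the unit ball, $f_t$ and $g_t$ are bounded and Lipschitz with universal constants. Therefore
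$$\|\Theta_t-\Theta_{t'}\|_F\le C\|t-t'\|,\qquad\Theta_\alpha=I. \tag{7}$$

Under $Q_{A,b}$, the pair $(Px,y)$ has its true law, $\zeta$ is standard normal, and
$$(I-P)x=\frac{(I-P)t}{v_t}\,(y-t^\top Px)+\text{noise with covariance at most }I .$$
We have $\|(I-P)t\|/v_t\le1/2$ and $\operatorname{Var}(y-t^\top Px)\le5$. So every unit linear functional of $x$ has standard deviation at most 4, and $e=y-\alpha^\top x$ has standard deviation at most 6. It follows that $\|\Theta_t^{-1}\|_{\rm op}\le C$.

For centred Gaussian laws with precisions $\Theta$ and $\Theta'$, the sum of the two KL divergences is
$$\tfrac12\operatorname{tr}\{(\Theta'-\Theta)\Theta^{-1}(\Theta'-\Theta)\Theta'^{-1}\}\le\tfrac12\|\Theta^{-1}\|_{\rm op}\|\Theta'^{-1}\|_{\rm op}\|\Theta-\Theta'\|_F^2. \tag{8}$$

For null $j$, the linear map $\tau_j$ preserves $Q_{A,\beta}$ and fixes the hyperplane $z_j=\tilde z_j$ pointwise. In our coordinates it is thus an orthogonal reflection. The differences $z_j-\tilde z_j$ are uncorrelated under $Q_{A,\beta}$, so the unit normals of these reflections are orthonormal. Complete them to an orthonormal basis.

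In this basis, $\Theta-\tau_j\Theta\tau_j$ equals twice the off-diagonal entries of $\Theta$ in row and column $j$, and is zero elsewhere. Thus
$$\sum_{j\notin\mathcal S^*}\|\Theta_t-\tau_j\Theta_t\tau_j\|_F^2\le8\|\Theta_t-I\|_F^2. \tag{9}$$

Finally, put $t_j=\Sigma^{1/2}b^{(j)}$. By (8) and the triangle inequality,
$$\mathrm{KL}\big(Q_{A,b}\,\|\,\tau_jQ_{A,b^{(j)}}\big)\le C\big\{\|\Theta_t-\tau_j\Theta_t\tau_j\|_F^2+\|\Theta_t-\Theta_{t_j}\|_F^2\big\}.$$
Summing over null $j$ and applying (9) and (7) proves the lemma. ∎
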